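# Signed Tropicalizations of Sets Defined by Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the signed valuation retains from a finite system of convex polynomial inequalities over the field of generalized Puiseux series. We prove that a system of degree at most $d$ has the same signed tropicalization as finitely many inequalities $\ell^k\leqslant g$, where $\ell,g$ are affine and $k\leqslant d$ is even. No regularity or genericity is assumed. If the feasible set is bounded, then cylinders over TV screens suffice. The main tool is a theorem over the reals: a convex polynomial with minimum $0$ at the origin is a maximum of even powers of seminorms, up to a factor that depends only on the degree. We also characterize the regular sets that arise as such tropicalizations, and we show that every facet involves at most two coordinates, even after a projection.

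**Keywords:** Convex polynomials, Tropical geometry, Signed valuations, Semialgebraic sets, Non-Archimedean fields

**AMS Subject Classification:** 90C25, 14T10, 14P10, 52A41

## 1. INTRODUCTION

Tropicalization can tell apart the classes of feasible sets used in convex optimization. Polyhedra were studied in this way by Develin and Yu (2007), and spectrahedra by Allamigeon et al. (2020). Allamigeon et al. (2019) showed that projected spectrahedra have the same unsigned tropicalizations as all convex semialgebraic sets. The signed theory was developed by Jell et al. (2022), Loho and Végh (2020), and Loho and Skomra (2022). Building on it, Skomra (2022) characterized the regular signed tropicalizations of convex semialgebraic sets. He also showed that, for hyperbolicity cones, the facets of a regular tropicalization are tropically quadratic.

His example of a set that fails this condition is a translate of the TV screen $x_1^4+x_2^4\leqslant1$. This set belongs to another classical family, whose tropicalizations seem not to have been considered: the sets defined by *convex polynomials*. We ask whether the example is typical of the family. *Is every bounded set defined by convex polynomials, tropically, an intersection of TV screens?*

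The answer is yes, if we allow affine changes of variables and all even exponents up to the degree (Theorem 5). The sets need not be regular. This is where the difficulty lies, because the signed valuations of the coefficients then no longer determine the tropicalization. We also characterize the regular tropicalizations (Theorem 9) and describe the facets that can appear after a projection (Theorem 11).

The proof needs a structure theorem for real convex polynomials (Theorem 2). The closest earlier results known to us are the following. The theorem of John (1948) approximates one sublevel set by an ellipsoid. Bruna et al. (1988) and McNeal (1994) study the small sublevel sets of convex functions of finite type, the latter through boxes whose axes depend on the level. Schulz (1991) gives a local weighted homogeneous normal form, with estimates that depend on the function. Slot et al. (2025) bound a convex polynomial from below by a strongly convex quadratic, after splitting off its linear directions. In contrast, Theorem 2 is two-sided, it describes all the sublevel sets at once, and its constant is independent of the coefficients and of the dimension.

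## 2. PRELIMINARIES

### 2.1 Series and valuations

Let $\mathbb K$ be the real closed field of absolutely convergent generalized real Puiseux series in a large parameter $t$, as in Skomra (2022). The valuation $\operatorname{val}(x)$ is the largest exponent of $x$. The signed valuation $\operatorname{sval}(x)$ records this exponent and the sign of $x$. Both maps send $0$ to $-\infty$ and act coordinatewise on vectors.

For a divisible ordered group $\Gamma$, the *Hahn field* $\mathbb R((t^\Gamma))$ consists of the formal series such that every nonempty subset of the support has a largest element. It is real closed, and $\mathbb K\subset\mathbb R((t^{\mathbb R}))$. We use two classical facts.

- Every real closed field embeds in a Hahn field (Kaplansky, 1942; Prieß-Crampe, 1983).
- By Tarski's theorem, all real closed fields satisfy the same first-order sentences, and inclusions between them preserve first-order formulas with parameters. We call this *transfer*.

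### 2.2 Signed tropical numbers

The map $\operatorname{sval}$ takes values in the ordered set $\mathbb T_\pm$. Its elements are the positive numbers $a$ and the negative numbers $\ominus a$, for $a\in\mathbb R$, and the zero element $-\infty$. The modulus $|\cdot|$ forgets the sign. The product $\odot$ multiplies signs and adds moduli. The multivalued sum $\boxplus$ of several terms is a positive singleton exactly when the terms of largest modulus are all positive, and it is then equal to them.

We give $\mathbb T_\pm^n$ the product of the order topologies. A set $X\subset\mathbb T_\pm^n$ is *regular* if it is the closure of its interior. For $\sigma\in\{-1,1\}^n$, the corresponding *maximal stratum* of $X$ is the subset of $\mathbb R^n$ formed by the moduli of the points of $X$ with signs $\sigma$. A *facet hyperplane* of a stratum is a hyperplane such that, near one of its points, the stratum coincides with one of the two closed halfspaces that it bounds.

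### 2.3 Convex polynomials

Throughout, $d\geqslant2$ is an even integer. A polynomial is *convex* if it is convex on the whole space, and *quasiconvex* if all its sublevel sets are convex.

**Definition 1.** A *convex polynomial set of degree at most $d$* is a set $\{x\colon f_1(x)\leqslant0,\dots,f_m(x)\leqslant0\}$, where the $f_i$ are convex polynomials of degree at most $d$. A *power inequality* is an inequality $\ell(x)^k\leqslant g(x)$, where $\ell,g$ are affine and $k\geqslant 2$ is even. A *TV cylinder* is a set $\{x\colon a(x)^k+b(x)^k\leqslant1\}$, where $a,b$ are affine and $k\geqslant2$ is even. In both cases $k$ is the *exponent*.

Linear inequalities are the power inequalities with $\ell=0$. Given a convex polynomial $f$ and a point $p$, we write

$$f(x)=A_{f,p}(x)+D_{f,p}(x-p),\tag{1}$$

where $A_{f,p}$ is the tangent affine function at $p$. The polynomial $D_{f,p}$ is convex, nonnegative, and has no terms of degree less than two.

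## 3. MAIN RESULTS

The proofs are given in Section 4.

### 3.1 Convex polynomials up to a constant factor

**Theorem 2.** There is an integer $c_d=2^{O(d^5)}$ with the following property. Let $f$ be a quasiconvex polynomial of degree at most $d$ on $\mathbb R^n$, with $f\geqslant0$ and $f(0)=0$. Then there are seminorms $N_2,N_4,\dots,N_d$ such that

$$\max_kN_k(x)^k\leqslant f(x)\leqslant c_d\max_kN_k(x)^k\qquad\text{for all }x\in\mathbb R^n.$$

**Corollary 3.** Let $f$ be as in Theorem 2, and put $c=2^dc_d$.

1. There are at most $5^nd/2$ linear forms $\ell_i$, with even exponents $2\leqslant k_i\leqslant d$, such that $\max_i\ell_i^{k_i}\leqslant f\leqslant c\max_i\ell_i^{k_i}$. This holds over every real closed field.
2. There are positive semidefinite quadratic forms $Q_2,Q_4,\dots,Q_d$ such that $g=\sum_kQ_k^{k/2}$ satisfies $g\leqslant f\leqslant\frac d2c_dn^{d/2}g$.

**Example 4.** The seminorms cannot be read from the homogeneous parts. The polynomial $x_1^4+x_1^2x_2^4+x_2^8$ is convex and has a nonzero part of degree six. However, restricting it to the two axes forces $N_6=0$. We also note that $c_d$ must grow exponentially. Seminorms are even functions, while the convex polynomial $(1-x)^d-1+dx$ takes the values $d-1$ at $1$ and $2^d-1-d$ at $-1$.

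### 3.2 General convex polynomial sets

The next theorem answers the question from the introduction.

**Theorem 5.** Let $\boldsymbol X\subset\mathbb K^n$ be a convex polynomial set of degree at most $d$.

1. There is a set $\boldsymbol S\supset\boldsymbol X$, defined by finitely many power inequalities of exponents at most $d$, such that $\operatorname{sval}(\boldsymbol S)=\operatorname{sval}(\boldsymbol X)$.
2. If $\boldsymbol X$ is bounded, then there is a finite intersection $\boldsymbol T\supset\boldsymbol X$ of TV cylinders of exponents at most $d$ such that $\operatorname{sval}(\boldsymbol T)=\operatorname{sval}(\boldsymbol X)$.

The polynomials $\ell^k-g$ are sos-convex, meaning that their Hessians are sums of squares. Convex polynomials need not be sos-convex (Ahmadi and Parrilo, 2012). By Theorem 5, this gap is invisible in the signed tropicalizations of feasible sets, in every dimension and degree.

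The first part of Theorem 5 follows from a uniform statement, which is meaningful over $\mathbb R$ as well.

**Theorem 6.** There are integers $M=2^{O(d^5)}$, depending only on $d$, and $r=r(n,m,d)$ with the following property. Let $\mathbb F$ be a real closed field, and let $X\subset\mathbb F^n$ be defined by $m$ convex polynomial inequalities of degree at most $d$. Then there is a set $S\supset X$, defined by at most $r$ power inequalities of exponents at most $d$, such that for every $x\in S$ we have

$$(\mu_1x_1,\dots,\mu_nx_n)\in X\quad\text{for some }\mu_1,\dots,\mu_n\in[1/M,2].$$

Our proof gives no explicit bound on $r$.

**Example 7.** The convex polynomials

$$f=(x_1-x_2)^2+x_1^4-x_3,\qquad f'=x_1^2-x_1x_2+x_2^2+x_1^4-x_3$$

have the same formal tropicalization. The point $(-1,-1,-4)$ belongs to $\operatorname{sval}\{f\leqslant0\}$. It does not belong to $\operatorname{sval}\{f'\leqslant0\}$, since $f'\leqslant0$ implies $x_3\geqslant\frac34x_1^2$. Near this point, $\operatorname{sval}\{f\leqslant0\}$ lies in the plane $x_1=x_2$, so it is not regular. It is the signed valuation of the system $(x_1-x_2)^2\leqslant x_3$, $x_1^4\leqslant x_3$.

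### 3.3 Regular sets

In the regular case, there is a purely tropical description. It parallels Theorems 10 and 12 of Skomra (2022), which concern polyhedra and general convex semialgebraic sets.

**Definition 8.** An *open tropical paraboloid of exponent $k$* is a set

$$\{x\in\mathbb T_\pm^n\colon G(x)\text{ is a positive singleton and }G(x)>b+k|x_j|\},$$

where $G(x)=G_0\boxplus(G_1\odot x_1)\boxplus\dots\boxplus(G_n\odot x_n)$ with $G_i\in\mathbb T_\pm$, $b\in\mathbb R\cup\{-\infty\}$, $j\in[n]$, and $k\geqslant2$ is even.

**Theorem 9.** For a regular set $X\subset\mathbb T_\pm^n$, the following conditions are equivalent:

1. $X$ is the closure of a finite intersection of open tropical paraboloids of exponents at most $d$.
2. $X$ is the signed valuation of a convex polynomial set of degree at most $d$.

**Example 10.** Example 8 of Skomra (2022) is the set $(x_1-1-t^{-1})^4+x_2^4\leqslant1$. Here one takes $G(x)=\ominus(-1)\boxplus x_1$ and compares it with $2|x_1|$ and $4|x_2|$. The resulting open set is given by $-1<x_1<0$ and $4|x_2|<x_1$, with $x_1$ tropically positive.

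### 3.4 Projections

By Allamigeon et al. (2019), projecting a spectrahedron erases the special shape of its tropical facets. Convex polynomial sets behave differently.

**Theorem 11.** Let $\boldsymbol Y\subset\mathbb K^n$ be a coordinate projection of a convex polynomial set of degree at most $d$. Then every facet hyperplane of a maximal stratum of $\operatorname{sval}(\boldsymbol Y)$ has an equation

$$x_j=\lambda\qquad\text{or}\qquad x_i=\lambda+kx_j,$$

where $\lambda\in\mathbb R$, $i\neq j$, and $k$ is a possibly empty product of even integers between $2$ and $d$. If no variable is projected away, then $k\in\{1,2,4,\dots,d\}$.

**Example 12.** Every such product occurs: project the system $x^{k_1}\leqslant y_1$, $y_1^{k_2}\leqslant y_2,\dots,y_{s-1}^{k_s}\leqslant y_s$ onto $(x,y_s)$. On the other hand, the set $\{|x_1|^3\leqslant x_2\}$ has the tropical facet $x_2=3x_1$. Hence no projection of a convex polynomial set, of any degree, has the same signed valuation. The same holds for the cone of positive semidefinite $2\times2$ matrices, whose facet equation involves three coordinates.

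We leave the converse open. See Loho and Végh (2020) for TO-convexity.

**Problem 13.** Let $X$ be a regular set with TO-convex interior and semilinear maximal strata, whose facet hyperplanes are as in Theorem 11. Is $X$ the signed valuation of a projection of a convex polynomial set?

## 4. PROOFS

### 4.1 Proofs of Theorem 2 and Corollary 3

In this subsection, $f=f_1+\dots+f_d$ is the decomposition of $f$ into homogeneous parts, and

$$F(x)=\sum_{j=1}^d|f_j(x)|.$$

The function $F$ is even, and $F(x)\leqslant F(sx)\leqslant s^dF(x)$ for $s\geqslant1$. For $\tau>0$, the set

$$B_\tau=\{x\colon f(x)\leqslant\tau,\ f(-x)\leqslant\tau\}$$

is a closed convex symmetric neighborhood of $0$. Its gauge $\|\cdot\|_\tau$ is a seminorm. Note that $F(x)\leqslant\tau$ implies $x\in B_\tau$. We put $\gamma=11^d$, $\kappa=2^d\gamma$, and $\Lambda=2^d\gamma^2$.

**Lemma 14.** The following hold.

1. $f\leqslant F\leqslant\gamma f$.
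2. $F(x\pm y)\leqslant\kappa\max\{F(x),F(y)\}$ for all $x,y$.
3. $|f_j(x)-f_j(y)|\leqslant\Lambda\tau\|x-y\|_\tau$ for all $x,y\in B_\tau$ and all $j$.

*Proof.* Let $\varphi$ be a univariate polynomial of degree at most $d$. By Lagrange interpolation at $0,1/d,\dots,1$, the absolute values of its coefficients sum to at most

$$\frac{4^dd^d}{d!}\max_{[0,1]}|\varphi|\leqslant\gamma\max_{[0,1]}|\varphi|.$$

Quasiconvexity gives $0\leqslant f(sx)\leqslant f(x)$ for $s\in[0,1]$, and the first claim follows. The second claim follows from the first and from $f(x\pm y)\leqslant\max\{f(2x),f(\pm2y)\}$.

For $x,u\in B_\tau$ and $s\in[0,1]$, we have $x+su\in2B_\tau$, so $|f_j(x+su)|\leqslant2^d\gamma\tau$. The coefficient of $s$ therefore satisfies $|\nabla f_j(x)\cdot u|\leqslant\Lambda\tau$. By homogeneity, $|\nabla f_j(x)\cdot u|\leqslant\Lambda\tau\|u\|_\tau$ for all $u$. Integrating along the segment from $x$ to $y$ proves the third claim. ∎

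Fix $k\in[d]$. For $s>0$, consider the seminorm $|u|_s=s\|u\|_{s^k}$. Thus $|u|_s\leqslant1$ if and only if $su\in B_{s^k}$. We combine all the scales by setting

$$J_k(v)=\inf\Big\{\sum_i|u_i|_{s_i}\colon v=\sum_iu_i,\ s_i>0\Big\},$$

where the sums are finite. This construction is borrowed from the $J$-method of real interpolation (Bergh and Löfström, 1976). The function $J_k$ is a seminorm. If $F(x)\leqslant s^k$, then $J_k(x)\leqslant|x|_s\leqslant s$. Hence

$$J_k(x)^k\leqslant F(x)\leqslant\gamma f(x).\tag{2}$$

The main step is a reverse inequality at the points where $f_k$ dominates. Define

$$\rho=2\cdot4^d\kappa^2\gamma,\qquad\delta=\frac1{4^{d+1}\kappa^2\rho^d},\qquad\eta=\frac\delta2,\qquad\varepsilon=\frac\delta{2d\Lambda}.$$

**Lemma 15.** If $\sum_{j\neq k}|f_j(v)|\leqslant\eta F(v)$, then $J_k(v)^k\geqslant\varepsilon^kF(v)$.

*Proof.* Dividing $f$ by $\tau>0$ divides both $F$ and $J_k^k$ by $\tau$, so we may assume $F(v)=1$. Suppose that $J_k(v)<\varepsilon$. Take a decomposition of $v$ of cost at most $\varepsilon$, and split it at the scale $1$. After adding two zero terms, it reads

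$$v=\sum_{i=1}^au_i+\sum_{i=1}^bu_i',\qquad s_1\leqslant\dots\leqslant s_a=1=s_b'\leqslant\dots\leqslant s_1',$$

where $u_i$ has scale $s_i$ and $u_i'$ has scale $s_i'$. Let $\lambda-1$ be the largest of the numbers $|u_1+\dots+u_i|_{s_i}$ and $|u_1'+\dots+u_i'|_{s_i'}$. Put

$$y_i=\frac{u_1+\dots+u_i}\lambda,\qquad z_i=\frac{u_1'+\dots+u_i'}\lambda,\qquad y=y_a,\qquad z=z_b,$$

with $y_0=z_0=0$. Then $\lambda\geqslant1$ and $y+z=v/\lambda$.

*Step 1: telescoping.* Since $|u_i|_{s_i}\leqslant\varepsilon<1$, both $s_iy_i$ and $s_iy_{i-1}$ lie in $B_{s_i^k}$. Lemma 14(3) gives

$$|f_j(y_i)-f_j(y_{i-1})|\leqslant\Lambda s_i^{k-j}|u_i|_{s_i}.$$

For $j\leqslant k$, we sum these inequalities over the indices $1,\dots,i$. For $j>k$, we sum them over $i+1,\dots,a$. The scales increase, so we get

$$|f_j(y_i)|\leqslant\Lambda\varepsilon s_i^{k-j}\quad(j\leqslant k),\qquad|f_j(y)-f_j(y_i)|\leqslant\Lambda\varepsilon s_i^{k-j}\quad(j>k).$$

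As $s_i\leqslant1=s_a$ and $d\Lambda\varepsilon=\delta/2$, it follows that

$$\sum_{j\leqslant k}|f_j(y)|\leqslant\delta,\qquad F(s_iy_i)\leqslant s_i^k\big(F(y)+\delta\big).\tag{3}$$

The scales $s_i'$ decrease to $1$. The same argument, with the cases $j\geqslant k$ and $j<k$, gives

$$\sum_{j\geqslant k}|f_j(z)|\leqslant\delta,\qquad F(s_i'z_i)\leqslant(s_i')^k\big(F(z)+\delta\big).\tag{4}$$

Moreover, $y,z\in B_1$, so $F(y),F(z)\leqslant\gamma$.

*Step 2: both $F(y)$ and $F(z)$ are small.* By (4) and the hypothesis on $v$, the numbers $F(\rho z)$ and $F(\rho v/\lambda)$ are at most $\gamma\rho^k+\delta\rho^d$. Since $y=v/\lambda-z$, Lemma 14(2) yields

$$\sum_{j>k}|f_j(y)|\leqslant\rho^{-k-1}F(\rho y)\leqslant\kappa(\gamma/\rho+\delta\rho^d).$$

Similarly, by (3) and the hypothesis, $F(y/\rho)$ and $F(v/(\lambda\rho))$ are at most $\gamma\rho^{-k}+\delta$. Therefore

$$\sum_{j<k}|f_j(z)|\leqslant\rho^{k-1}F(z/\rho)\leqslant\kappa(\gamma/\rho+\delta\rho^d).$$

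Together with (3), (4), and the choice of $\rho$ and $\delta$, this gives

$$\max\{F(y),F(z)\}+\delta\leqslant2\delta+\kappa(\gamma/\rho+\delta\rho^d)\leqslant\frac{4^{-d}}\kappa.\tag{5}$$

*Step 3: conclusion.* By (3) and (5), $F(4s_iy_i)\leqslant s_i^k$, so $|y_i|_{s_i}\leqslant1/4$. In the same way, $|z_i|_{s_i'}\leqslant1/4$. The definition of $\lambda$ now gives $\lambda-1\leqslant\lambda/4$, so $\lambda<2$. Hence

$$1=F(v)\leqslant2^dF(y+z)\leqslant2^d\kappa\max\{F(y),F(z)\}\leqslant2^{-d},$$

which is a contradiction. ∎

*Proof of Theorem 2.* For even $k$, put $N_k=\gamma^{-1/k}J_k$. The lower bound is (2).

For the upper bound, fix $x$ with $F(x)>0$ and put $R=d/\eta$. Consider two indices $j\neq j'$ such that $f_j(x)$ and $f_{j'}(x)$ are nonzero. The ratio $|f_j(sx)/f_{j'}(sx)|$ lies in $[1/R,R]$ for at most one of the values $s=R^{-3i}$, $0\leqslant i\leqslant d^2$. There are fewer than $d^2$ pairs of indices, so one of these values of $s$ avoids all such coincidences.

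For $v=sx$, one term $|f_k(v)|$ is then at least $R$ times each of the others, so the hypothesis of Lemma 15 holds. The index $k$ is even, since otherwise one of $f(v),f(-v)$ would be negative. We obtain

$$f(x)\leqslant s^{-d}F(v)\leqslant s^{-d}\varepsilon^{-k}J_k(v)^k\leqslant\gamma R^{3d^3}\varepsilon^{-d}N_k(x)^k.$$

Both $R$ and $1/\varepsilon$ are $2^{O(d^2)}$, so the constant is $2^{O(d^5)}$. ∎

*Proof of Corollary 3.* The linear forms $\ell$ with $|\ell|\leqslant N_k$ form a symmetric convex body in their span. This body has a $\frac12$-net, for its own norm, with at most $5^n$ elements $\ell_i$. By the Hahn–Banach theorem, $\max_i|\ell_i|\leqslant N_k\leqslant2\max_i|\ell_i|$. This proves the first part over $\mathbb R$. For fixed $n$ and $d$ it is a first-order sentence, so it transfers.

For the second part, John's theorem gives positive semidefinite forms with $Q_k'\leqslant N_k^2\leqslant nQ_k'$. Take $Q_k=(2/d)^{2/k}Q_k'$. ∎

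### 4.2 Proofs of Theorems 5 and 6

We apply Corollary 3 to the remainders in (1). The point is to show that finitely many centers $p$ suffice.

Let $\mathbb H=\mathbb R((t^\Gamma))$, and let $\mathbb L$ be a real closed extension of $\mathbb H$. We give $\mathbb L$ its natural valuation: $\operatorname{val}a\leqslant\operatorname{val}b$ if $|a|\leqslant N|b|$ for some integer $N$. It extends the valuation of $\mathbb H$. Every element of valuation $0$ is a nonzero real number plus an infinitesimal. The next lemma is a form of the existence of separated bases over maximal valued fields (Baur, 1982). We include a proof.

**Lemma 16.** Every $x\in\mathbb L^n$ can be written as

$$x=p+\sum_{a=1}^qm_az_a,$$

where $p,z_a\in\mathbb H^n$, the $m_a\in\mathbb L$ are nonzero, and $0,\operatorname{val}m_1,\dots,\operatorname{val}m_q$ are distinct modulo $\Gamma$.

*Proof.* We construct a basis $m_0=1,m_1,\dots,m_q$ of the $\mathbb H$-span of $1,x_1,\dots,x_n$ whose valuations are distinct modulo $\Gamma$. Suppose that the elements constructed so far span a proper subspace $W$, and take $u$ in the span but outside $W$. For $w\in W$, let

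$$C(w)=\{w'\in W\colon\operatorname{val}(u-w')\leqslant\operatorname{val}(u-w)\}.$$

These sets form a chain. By the ultrametric inequality, $w'\in C(w)$ if and only if $\operatorname{val}(w'-w)\leqslant\operatorname{val}(u-w)$.

Write $w=\sum_ac_am_a$ and $w'=\sum_ac_a'm_a$. The valuations of the $m_a$ are distinct modulo $\Gamma$. Hence $w'\in C(w)$ means that, for each $a$, the series $c_a'$ and $c_a$ agree at all exponents larger than $\operatorname{val}(u-w)-\operatorname{val}m_a$.

These prescriptions are compatible along the chain. Their union, completed by zeros, defines a Hahn series for each $a$. Indeed, above any exponent in its support, it agrees with some $c_a$. So the chain has a common point $w^*$, which minimizes $\operatorname{val}(u-w)$.

Put $m=u-w^*$. Suppose that $\operatorname{val}m=e+\operatorname{val}m_a$ for some $a$ and some $e\in\Gamma$. Then subtracting a real multiple of $t^em_a$ lowers the valuation of $m$, contradicting minimality. So $m$ can be added to the basis. ∎

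Let $h$ be an affine function over $\mathbb H$, with linear part $\vec h$. In the notation of Lemma 16,

$$h(x)=h(p)+\sum_{a=1}^qm_a\vec h(z_a),\tag{6}$$

and the nonzero terms of this sum have distinct valuations.

Fix the rational number $\theta=1/(2cd)$, with $c$ as in Corollary 3. Given polynomials $f_1,\dots,f_m$, we say that $p$ is a *good center* for $x$ if the following holds. For every $h$ among the coordinate functions and the tangent functions $A_{f_1,p},\dots,A_{f_m,p}$, we have

$$h\big(p+\theta(x-p)\big)=\mu h(x)\quad\text{for some }\mu\in[\theta/2,2].$$

This is a first-order condition on $p$, $x$, and the coefficients of the $f_i$.

**Lemma 17.** There is an integer $r_0=r_0(n,m,d)$ with the following property. For every real closed field $\mathbb F$ and all polynomials $f_1,\dots,f_m$ of degree at most $d$ on $\mathbb F^n$, some set of at most $r_0$ points contains a good center for every $x\in\mathbb F^n$.

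*Proof.* Suppose not. By the compactness theorem, there are polynomials over some real closed field for which no finite set of centers suffices. Embed this field in a Hahn field $\mathbb H$. By transfer, no finite set suffices over $\mathbb H$ either. By compactness again, there are a real closed extension $\mathbb L$ of $\mathbb H$ and a point $x\in\mathbb L^n$ that has no good center in $\mathbb H^n$.

Take $p$ from Lemma 16, and let $h$ be any affine function over $\mathbb H$. Replacing $x$ by $p+\theta(x-p)$ multiplies every term of (6) except the first by $\theta$. Either all the terms vanish, or one of them has a larger valuation than all the others. In the latter case, $h(p+\theta(x-p))/h(x)$ is infinitesimally close to $1$ or to $\theta$. So $p$ is a good center for $x$, a contradiction. ∎

*Proof of Theorem 6.* Let $f_1,\dots,f_m$ define $X$, and let $\Pi$ be the set of centers from Lemma 17. For each $p\in\Pi$ and each $f\in\{f_1,\dots,f_m\}$, apply Corollary 3(1) to $D_{f,p}$. With the resulting forms and exponents, impose the power inequalities

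$$\ell_i(x-p)^{k_i}\leqslant-A_{f,p}(x).\tag{7}$$

Let $S$ be the set defined by all of them. Their number is at most $r_0m5^nd/2$. Since $\ell_i^{k_i}\leqslant D_{f,p}$, equation (1) gives $X\subset S$.

For later use, we prove the conclusion for the larger set $S'$ obtained by multiplying the right-hand sides of (7) by $d$. Let $x\in S'$, let $p\in\Pi$ be a good center for $x$, and put $y=p+\theta(x-p)$. For each $f$, we have $A_{f,p}(x)\leqslant0$. Since all the $k_i$ are at least $2$,

$$D_{f,p}(y-p)\leqslant c\,\theta^2\max_i\ell_i(x-p)^{k_i}\leqslant cd\,\theta^2|A_{f,p}(x)|=\tfrac\theta2|A_{f,p}(x)|.$$

Since $p$ is good, $A_{f,p}(y)\leqslant-\frac\theta2|A_{f,p}(x)|$. Thus $f(y)\leqslant0$, and so $y\in X$. Moreover, $y_j=\mu_jx_j$ with $\mu_j\in[\theta/2,2]$. We take $M=2/\theta=4cd$. ∎

*Proof of Theorem 5.* Multiplying a coordinate by an element of $[1/M,2]$ preserves its signed valuation. Hence every set between $\boldsymbol X$ and the set $S'$ of the preceding proof has the same signed valuation as $\boldsymbol X$. This proves the first part.

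Suppose that $\boldsymbol X$ is bounded, and write one of the inequalities (7) as $\ell^k\leqslant g$. Choose $R>0$ in $\mathbb K$ with $g\leqslant R$ on $\boldsymbol X$. Consider the TV cylinder

$$(1-g/R)^k+(\ell/R^{1/k})^k\leqslant1.$$

It contains $\boldsymbol X$, because $u\leqslant1-(1-u)^k$ for $u\in[0,1]$. Its points satisfy $\ell^k\leqslant kg$, because $1-(1-u)^k\leqslant ku$ for all $u$. In particular, they satisfy $g\geqslant0$ and $\ell^k\leqslant dg$. The intersection of these cylinders therefore lies between $\boldsymbol X$ and $S'$. ∎

### 4.3 Proof of Theorem 9

We use the known fact that a closed semialgebraic set $\boldsymbol Y$ has a closed signed valuation (see Jell et al., 2022). Here is a short argument. Let $w$ be in the closure of $\operatorname{sval}(\boldsymbol Y)$, let $I=\{i\colon w_i\neq-\infty\}$, and choose $\xi_i$ with $\operatorname{sval}\xi_i=w_i$ for $i\in I$. For $\rho\geqslant1$, consider

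$$\boldsymbol Y_\rho=\{y\in\boldsymbol Y\colon1/\rho\leqslant y_i/\xi_i\leqslant\rho\ (i\in I),\ |y_i|\leqslant1\ (i\notin I)\}.$$

If $\rho=t^\epsilon$ with $\epsilon>0$, then $\sum_{i\notin I}y_i^2$ attains a minimum on this closed bounded set. The minimum is below every $t^{-N}$, so it is zero. The values of $\rho$ for which $\sum_{i\notin I}y_i^2$ has a zero on $\boldsymbol Y_\rho$ form a semialgebraic half-line containing every $t^\epsilon$. This half-line contains an element of valuation $0$, so $w\in\operatorname{sval}(\boldsymbol Y)$.

*(2) implies (1).* Let $X=\operatorname{sval}(\boldsymbol X)$, where $\boldsymbol X$ is defined by nonzero convex polynomials. For each of them, write $f=A+D$ as in (1) with $p=0$. Let $G$ be obtained by applying $\operatorname{sval}$ to the coefficients of $-A$, and let $c_{jk}$ be the coefficient of $x_j^k$ in $f$. Take the paraboloids with the data $G$, $b=\operatorname{val}c_{jk}$, $j$, $k$, for all $j\in[n]$ and all even $k$ with $2\leqslant k\leqslant d$. Let $\Omega$ be the intersection of these paraboloids over all $f$.

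Let $e_1,\dots,e_n$ be the standard basis. Since $D$ is convex and nonnegative,

$$D(x)\leqslant\frac1n\sum_j\big(D(nx_je_j)+D(-nx_je_j)\big)=\frac2n\sum_j\sum_{k\geqslant2\text{ even}}c_{jk}(nx_j)^k.$$

If $\operatorname{sval}(x)\in\Omega$, then $A(x)<0$ and $\operatorname{val}D(x)<\operatorname{val}A(x)$, so $f(x)<0$. Thus $\Omega\subset X$.

Call a point $w$ *generic* if it has no coordinate $-\infty$ and, for each $f$, the monomials of $f$ have distinct valuations at the points $x$ with $\operatorname{sval}(x)=w$. Generic points are dense. Let $w=\operatorname{sval}(x)$ be generic, with $x\in\boldsymbol X$. The dominant monomial of $f(x)$ is then negative. It is not a monomial of $D$, because $D(x)\geqslant0$. So it is a monomial of $A$, and $w\in\Omega$. We have shown, without using regularity, that

$$\Omega\subset X,\quad\text{and every generic point of }X\text{ lies in }\Omega.\tag{8}$$

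If $X$ is regular, then (8) shows that it is the closure of $\Omega$.

*(1) implies (2).* Let $\Omega$ be the intersection of the given paraboloids. It is open, and we may assume that it is nonempty. For each paraboloid, lift $G_i$ to $g_i=\pm t^{|G_i|}$, with the convention $t^{-\infty}=0$. Put $x_0=1$ and $C=n+2$, and impose

$$C\,t^bx_j^k\leqslant\sum_{i=0}^n\mu_ig_ix_i\qquad\text{for all }\mu\in\{1,C\}^{n+1}.\tag{9}$$

These inequalities define a convex polynomial set $\boldsymbol S$ of degree at most $d$. It contains every point whose signed valuation is in $\Omega$. Since $\operatorname{sval}(\boldsymbol S)$ is closed, it contains the closure of $\Omega$.

Conversely, let $x\in\boldsymbol S$, and suppose first that $x$ has no zero coordinate. Write $|x_i|=e^{u_i}t^{w_i}(1+o(1))$ with $u_i,w_i\in\mathbb R$. For each paraboloid, some $g_i$ is nonzero, because $\Omega\neq\emptyset$. In (9), choose $\mu_i=C$ exactly for the negative terms $g_ix_i$. It follows that a positive term exists. The largest positive term is at least $C/(n+1)>1$ times $t^bx_j^k$, and at least $C/(n+1)$ times the absolute value of every negative term.

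So in each of these comparisons, the positive term has either a larger valuation, or the same valuation and a larger leading coefficient. Therefore, for small $\epsilon>0$, the tropical point with the signs of $x$ and the moduli $w+\epsilon u$ lies in $\Omega$. Hence $\operatorname{sval}(x)$ is in the closure of $\Omega$.

For an arbitrary $x\in\boldsymbol S$, choose $x^\circ\in\boldsymbol S$ with no zero coordinate, which is possible because $\Omega$ is open. For large $N$, the points $x+t^{-N}(x^\circ-x)$ lie in $\boldsymbol S$ and have no zero coordinate. Their signed valuations tend to $\operatorname{sval}(x)$, which completes the proof. ∎

### 4.4 Proof of Theorem 11

Suppose first that no variable is projected away, and take $\Omega$ as in (8). Inside a maximal stratum, membership in $\Omega$ is decided by comparing the terms of each $G$ with one another and with the terms $b+k|x_j|$. The ties occur on finitely many hyperplanes of the stated form, with $k\in\{1,2,4,\dots,d\}$. Near a point outside these hyperplanes, membership in $\Omega$ is constant. By (8), the stratum cannot be a halfspace bounded at such a point. So every facet hyperplane is one of these hyperplanes.

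Now let $\boldsymbol Y=\pi(\boldsymbol X)$, where $\pi$ keeps the first $n$ coordinates. Consider a facet hyperplane $H$ with outer normal $\nu$. We may assume that $\nu$ has at least two nonzero entries.

Let $\Gamma\subset\mathbb R$ be a countable divisible subgroup containing all the exponents of all the coefficients of the polynomials that define $\boldsymbol X$. Put $\mathbb H=\mathbb R((t^\Gamma))$ and $\mathbb L=\mathbb R((t^{\mathbb R}))$. Extending $\mathbb K$ to $\mathbb L$ does not change the maximal strata of $\operatorname{sval}(\boldsymbol Y)$. Indeed, for fixed $w$, $\sigma$, and $N$, the existence of a point of $\boldsymbol Y$ with $\sigma_ix_it^{-w_i}\in[1/N,N]$ for all $i$ transfers.

Choose $w\in H$ near which the stratum is a halfspace. We may require that $w$ lie on no hyperplane $\xi\cdot x=\lambda$ with $\xi\in\mathbb Q^n\setminus\{0\}$ and $\lambda\in\Gamma$, except possibly $H$. In particular, no $w_i$ belongs to $\Gamma$. Let $x\in\boldsymbol X$ be a point whose projection has the signs of the stratum and valuation $w$. Write $x=p+\sum_am_az_a$ as in Lemma 16, and put $\beta_a=\operatorname{val}m_a$.

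Draw an arc $b\to a$ with label $k$ whenever $\beta_a\equiv k\beta_b\pmod\Gamma$ for an even $k$ with $2\leqslant k\leqslant d$. Call $u\in\mathbb R^q$ *admissible* if $ku_b\leqslant u_a$ for every such arc. We claim that

$$y_u=p+\theta\sum_{a=1}^qt^{u_a}m_az_a$$

satisfies the inequalities of $\boldsymbol X$ whenever $u$ is admissible and small enough.

Fix a defining polynomial $f$, put $A=A_{f,p}$, and apply Corollary 3(1) to $D_{f,p}$ over $\mathbb H$. By transfer, the resulting bounds hold over $\mathbb L$, so $x$ satisfies (7). For small $u$, the functions $A$, the functions $\ell_i(\cdot-p)$, and the coordinate functions keep their dominant terms in (6) when $x$ is replaced by $y_u$. Those that vanish at $x$ also vanish at $y_u$. In particular, $A(y_u)\leqslant0$.

It suffices to prove $c\,\ell_i(y_u-p)^{k_i}\leqslant|A(y_u)|$ for every $i$ with $\ell_i(x-p)\neq0$. If the two sides of (7) have different valuations at $x$, then this holds for small $u$.

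Otherwise, let $b$ be the index of the dominant term of $\ell_i(x-p)$. Since $k_i\beta_b\notin\Gamma$, the dominant term of $A(x)$ is not $A(p)$. It has an index $a$, and $b\to a$ is an arc with label $k_i$. Therefore

$$c\,\ell_i(y_u-p)^{k_i}\leqslant c\,\theta^2t^{u_a}|A(x)|(1+o(1))=c\,\theta\,|A(y_u)|(1+o(1)).$$

Since $c\theta<1$, the claim follows.

For $i\in[n]$, let $a(i)$ be the index of the dominant term of $x_i$. This term is not $p_i$, since $w_i\notin\Gamma$, and we have $w_i\equiv\beta_{a(i)}\pmod\Gamma$. The point $\pi(y_u)$ has the same signs as $\pi(x)$, and its valuations are $w_i+u_{a(i)}$. Admissible vectors form a cone, so the claim gives

$$\sum_{i=1}^n\nu_iu_{a(i)}\leqslant0\qquad\text{for every admissible }u.\tag{10}$$

The vector $(-1,\dots,-1)$ is admissible. By (10), some $\nu_j$ is positive.

Let $U$ be the set of indices reachable from $a(j)$ along arcs, including $a(j)$ itself. For $a\in U$, we have $\beta_a\equiv k_a\beta_{a(j)}\pmod\Gamma$, where $k_a$ is the product of the labels along a path. This product does not depend on the path, because $\mathbb R/\Gamma$ is torsion-free and $\beta_{a(j)}\notin\Gamma$. Put $u_a=k_a$ for $a\in U$, and $u_a=0$ otherwise. This vector is admissible: equality holds on the arcs that start in $U$, and the other arcs have $u_b=0$.

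Since $\nu_ju_{a(j)}>0$, inequality (10) gives an index $i\neq j$ with $a(i)\in U$. Then $w_i-k_{a(i)}w_j\in\Gamma$. By the choice of $w$, the hyperplane $H$ has the equation $x_i=\lambda+k_{a(i)}x_j$. ∎
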